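# Blind Identifiability of Arbitrary Radio Maps under Gauss–Markov Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract—** Blind radio map construction learns a map from channel reports that carry no location labels. Existing guarantees prescribe a propagation law or require the noiseless measurement to determine the position. This paper asks whether the Gauss–Markov mobility model alone determines the map. We prove that it does for every memory parameter $0<\gamma<1$ and every planar network whose base stations (BSs) have finite range. The map may be any measurable assignment of report distributions to locations, and a report may be a single bit from a single BS. The noise law, the mobility parameters and the user density are all unknown, and the only ambiguity is a similarity of the plane. If the mean velocity is zero, one infinite trajectory suffices. The statement fails for rectilinear motion, $\gamma=1$, even with infinitely many users moving in all directions. We also give a consistent estimator. In regular parametric families with nonzero mean velocity, its mean squared error is $\mathcal O(1/T)$ after $T$ slots.

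**Index Terms—** Radio map, blind identifiability, hidden Markov model, Gauss–Markov mobility, scenery reconstruction.

## I. Introduction

A radio map tells a network what channel to expect at each location. Location labels are the costly part of building one, and several methods avoid them. Channel charting [2] embeds channel measurements in a latent space. Xing and Chen [1] recover physical coordinates with a hidden Markov model (HMM) that couples Gauss–Markov mobility [3] to a log-distance path loss and Gaussian-shaped beams. Related algorithms appear in [4], [5].

Such an HMM has a propagation part and a mobility part, and it is not clear which one supplies the geometry. The theory in [1] gives Cramér–Rao bounds for a user of constant velocity, with the propagation parameters held fixed. This is the endpoint $\gamma=1$ of the mobility model, which [1] regards as the most favorable case. Real maps, however, contain blockage, sidelobes and fixed shadowing that no short formula describes.

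Nonparametric results for related models restrict the measurement. Dumont and Le Corff [6] identify a map up to isometry when it is a diffeomorphism onto its image and the additive noise has a known law. Gassiat, Le Corff and Lehéricy [7] allow unknown noise, but the observation must be the hidden state plus that noise. Neither covers a scalar measurement of a planar position.

Non-injective measurements are studied in scenery reconstruction, for walks with independent increments. The work [8] treats random colorings of $\mathbb Z^2$ with many colors, and [9] treats periodic colorings of $\mathbb Z$. The closest result is that of Gross [10]. It recovers indicators of open sets on a torus under a Fourier condition, which holds for Brownian motion with a suitable drift, and it treats symmetric processes in dimension one. We take from [9], [10] the idea of reading spatial correlations from multi-time correlations. Gauss–Markov motion in the plane lies outside these results, since its increments are dependent and its spatial spectrum is continuous.

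This leaves two questions: *(i) Does the mobility model determine the radio map when neither propagation nor noise is modeled?* and *(ii) For which values of $\gamma$?* The contributions are as follows.

- For $0<\gamma<1$, unlabeled reports determine every finite-range map and all mobility parameters up to a similarity. No smoothness, injectivity or genericity is needed. The proof uses the velocity memory to reduce the problem to tomography.
- For $\gamma=1$, we exhibit two inequivalent single-cell maps that generate identically distributed data. Thus, on the range $0<\gamma\le1$ used in [1], identifiability of arbitrary maps fails only for rectilinear motion.
- We construct a consistent estimator and prove an $\mathcal O(1/T)$ error bound in regular parametric families with nonzero mean velocity.

Section II sets up the model, Section III answers the two questions, Section IV treats estimation, and Section V concludes. The proofs are in the appendices.

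## II. System Model

### A. Measurement Model

In each slot a user produces a report $y\in\mathsf Y\cup\{\varnothing\}$. Here $\mathsf Y$ is a standard Borel space, and $\varnothing$ means that nothing is received. A *radio map* is a Markov kernel $p(\cdot\,|\,x)$ from $\mathbb R^2$ to the reports. Given the trajectory $(x_t)$, the reports are independent and $y_t\sim p(\cdot\,|\,x_t)$.

We assume *finite range*. That is, $\mathsf Y$ is a finite or countable union of given Borel sets $\mathsf Y_q$, and each function $p(\mathsf Y_q|\cdot)$ vanishes outside some bounded set. One may think of $\mathsf Y_q$ as the reports in which BS $q$ appears. We exclude the trivial map with $p(\mathsf Y|\cdot)=0$ almost everywhere.

This covers finitely many BSs, as well as any realization of the Poisson network with connection radius $R$ in [1]. Beam patterns, fixed shadowing, missing beams, quantization and location-dependent noise are all part of $p$.

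### B. Mobility Model

As in [1], the step $w_t=x_t-x_{t-1}$ obeys

$$
w_t=\gamma w_{t-1}+(1-\gamma)\delta\bar v+\sqrt{1-\gamma^2}\,\delta\epsilon_t,\tag{1}
$$

where $\delta$ is the slot duration and the $\epsilon_t\sim\mathcal N(0,\sigma_{\rm v}^2\mathbf I)$ are independent, with $\sigma_{\rm v}>0$. The stationary step law is $\nu=\mathcal N(\delta\bar v,\delta^2\sigma_{\rm v}^2\mathbf I)$, and the measure $dx\otimes\nu$ is invariant for $(x_t,w_t)$. For $\gamma<1$, *normalized units* are those in which

$$
\delta^2\sigma_{\rm v}^2=\frac{1-\gamma}{1+\gamma}.\tag{2}
$$

In these units we write $m=\delta\bar v$.

### C. Data and Equivalence

We consider two kinds of data.

- *Single user:* one report sequence is observed, from an arbitrary initial state.
- *Crowd:* the initial states form a Poisson process of intensity $\lambda\,dx\otimes\nu$, and users move and report independently. The network knows which reports come from the same user.

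A *model* is a tuple $(p,\gamma,\bar v,\sigma_{\rm v},\lambda)$. Two models, the second marked by tildes, are *equivalent* if there are $c>0$, an orthogonal matrix $O$ and a vector $x^\circ$ such that

$$
\tilde p(\cdot\,|\,cOx+x^\circ)=p(\cdot\,|\,x)\ \text{a.e.},\qquad
(\tilde\gamma,\tilde{\bar v},\tilde\sigma_{\rm v},\tilde\lambda)=(\gamma,\,cO\bar v,\,c\sigma_{\rm v},\,\lambda/c^2).
$$

For a single user, $\lambda$ is disregarded. This ambiguity is only a change of coordinates, so no method can remove it without side information.

Fix a countable class $\mathcal E$ of Borel sets that generates the $\sigma$-field of $\mathsf Y$ and is closed under intersection. We require that it contain all $\mathsf Y_q$ and that each member lie in some $\mathsf Y_q$. For $E_0,\dots,E_n\in\mathcal E$ and positive integer lags $\tau=(\tau_1,\dots,\tau_n)$, put $t_j=\tau_1+\dots+\tau_j$ and $t_0=0$. The *report correlations* are

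$$
\Gamma(E_0,\dots,E_n;\tau)=\lambda\int\mathbb P_x\{y_{t_j}\in E_j,\ 0\le j\le n\}\,dx,\tag{3}
$$

where $\mathbb P_x$ starts from $x_0=x$ and $w_0\sim\nu$. This is the expected number of users in the crowd who produce the given pattern.

## III. Fundamental Limits

### A. Mobility with Random Turns

**Theorem 1.** *Two models with $\gamma,\tilde\gamma\in(0,1)$ have the same report correlations if and only if they are equivalent.*

*Proof.* See Appendix A. ∎

The mechanism is as follows. The shape formed by $n+1$ planar points has $2n-1$ degrees of freedom, whereas (3) has only $n$ lags. However, each lag acts in two ways: through diffusion, as $1/\tau_i$, and through velocity memory, as $\gamma^{\tau_i}$. Finite range makes the dependence on both quantities analytic, so they can be varied independently. The additional parameters reveal the joint law of two line projections of the map, taken at a known relative angle and a random common orientation. These pairs determine the map.

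The correlations can be measured. Let $N_T$ count the pairs of a user and a slot $t\in\{1,\dots,T\}$ for which $y_{t+t_j}\in E_j$ for all $j$.

**Theorem 2.** *Let $0<\gamma<1$.*

*(a) For crowd data, $\hat\Gamma_T=N_T/T$ is unbiased and converges almost surely to (3). Its variance is $\mathcal O(1/T)$ if $\bar v\ne0$ and $\mathcal O(\log T/T)$ if $\bar v=0$. The constants depend only on the model and on $E_0$.*

*(b) For a single user with $\bar v=0$, the ratio of two counts $N_T$ converges almost surely to the ratio of their correlations, provided that the correlation in the denominator is positive.*

*In both settings, inequivalent models give mutually singular laws for the infinite data record.*

*Proof.* See Appendix B. ∎

For example, suppose that a phone with $\bar v=0$ records only whether it decodes one BS. This bit sequence almost surely determines the decoding probability as a function on the plane, up to a similarity.

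Individual positions remain uncertain. Their conditional law given the reports is determined, however, because it depends only on the model. In the limit, a blind network therefore has the same posterior trajectories, up to the similarity, as a network that is given the true map.

### B. Rectilinear Mobility

At $\gamma=1$, each user keeps an initial velocity drawn from $\nu$.

**Theorem 3.** *Let $\gamma=1$ and $\bar v=0$. There are two inequivalent single-BS models with the same $\sigma_{\rm v}$, $\lambda$ and Gaussian measurement noise whose crowd data have the same law. Both maps can be arbitrarily small smooth perturbations of one log-distance map of range $R$.*

*Proof.* See Appendix C. ∎

The construction adapts the octagon that Mallows and Clark [11] used to show that chord lengths do not determine a convex set. A straight path meets at most two of four suitably placed hot spots, so the data reveal only their pairwise distances. A turning path can visit all four.

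There is no conflict with [1], where a smaller $\gamma$ means more uncertainty about the trajectory under a given map. When the map is the unknown, that same randomness makes it identifiable.

## IV. Estimator Design

Let $\mathsf Y$ be finite, as it is for quantized reports from finitely many BSs, and let $\mathcal E$ consist of all its subsets. List the correlations $\Gamma_1,\Gamma_2,\dots$ in order of increasing span $t_n$, so that $\Gamma_i$ has span at most $i$. From $2T$ slots of crowd data, compute a measurable minimizer

$$
\hat\vartheta_T\in\arg\min_{\vartheta\in\Theta}\ \sum_{i=1}^{T}2^{-i}\big(\hat\Gamma_{i,T}-\Gamma_i(\vartheta)\big)^2.\tag{4}
$$

Here $\Theta$ is a class of models in normalized units that contains the true model $\vartheta_0$. All maps in it have $p(\mathsf Y|\cdot)=0$ outside a fixed disc. We consider two cases.

*1) Nonparametric class.* The class contains all such maps with $\int p(\mathsf Y|x)dx\ge M_0>0$. The triple $(\lambda,\gamma,m)$ ranges over a compact subset of $(0,\infty)\times(0,1)\times\mathbb R^2$. The functions $p(y|\cdot)$ carry the weak-* topology of $L^\infty$.

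*2) Regular parametric class.* The set $\Theta\subset\mathbb R^k$ is compact, $0<\gamma<1$ and $m\ne0$. Coordinates are chosen so that $m$ points along the first axis and $p(\mathsf Y|\cdot)$ has its centroid at the origin. We assume:

- (R1) Near $\Theta$, the parameters $\lambda,\gamma,m$ and the functions $p(y|\cdot)\in L^1$ depend on $\vartheta$ in a $C^1$ manner. The derivative of this parametrization is injective at $\vartheta_0$.
- (R2) No other member of $\Theta$ is equivalent to $\vartheta_0$.
- (R3) The true map is not symmetric about the first axis.

These conditions concern the parametrization and the map. None of them assumes that the data are informative.

**Theorem 4.** *In case 1, almost surely every limit point of $\hat\vartheta_T$ is equivalent to $\vartheta_0$. In case 2, $\mathbb E\|\hat\vartheta_T-\vartheta_0\|^2=\mathcal O(1/T)$.*

*Proof.* See Appendix D. ∎

Although the proof of Theorem 1 uses exponentially small terms, the parametric rate is thus the usual one. The constant depends on the family and may be large. Problem (4) is nonconvex, and we make no claim about its computational cost.

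## V. Conclusion

Gauss–Markov mobility with $0<\gamma<1$ determines every finite-range radio map up to a similarity, without a propagation or noise model. Rectilinear mobility does not. The results are theoretical and rely on planar, spatially homogeneous motion. They do not cover road constraints, three dimensions, unlimited range or the endpoint $\gamma=0$. Rates for the nonparametric class also remain open.

## Appendix A: Proof of Theorem 1

Equivalent models have equal correlations by a change of variables. For the converse, put both models in normalized units. Define

$$
\phi_E(x)=p(E|x),\qquad M_E=\int\phi_E,\qquad b=\frac{\gamma}{1-\gamma^2}.
$$

Since $\Gamma(E)=\lambda M_E$, the class $\mathcal E_+=\{E\in\mathcal E:M_E>0\}$ is the same in both models. Fix $E_*\in\mathcal E_+$. Let $\mu_E$ be the probability law with density $\phi_E/M_E$, and write $\mu_*=\mu_{E_*}$. In each model, put the origin at the mean of $\mu_*$.

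### 1) Correlations as Laplace Transforms

By (1) and (2), the steps have covariance $\frac{1-\gamma}{1+\gamma}\gamma^{|t-t'|}\mathbf I$. Put $u_i=\gamma^{\tau_i}$ and sum the geometric series. The displacements $x_{t_i}-x_{t_{i-1}}$ are then jointly Gaussian, with means $\tau_im$ and covariances $C_{ij}\mathbf I$. Here $C=\operatorname{diag}(\tau)+H(u)$ is positive definite, and $H$ is symmetric with

$$
H_{ii}=-2b(1-u_i),\qquad H_{ij}=b(1-u_i)(1-u_j)\prod_{i<k<j}u_k\quad(i<j).
$$

The row sums of $H$ telescope, which gives

$$
\tau=C\mathbf 1+\ell(u),\qquad \ell_i(u)=b(1-u_i)\Big(\prod_{k<i}u_k+\prod_{k>i}u_k\Big).\tag{5}
$$

For a symmetric matrix $K$ and a vector $h$, define

$$
L(K,h)=\lambda\int\exp\Big(-\frac12\sum_{i,j}K_{ij}\,z_i\cdot z_j+\sum_ih_i\,z_i\cdot m\Big)\prod_{j=0}^n\phi_{E_j}(\xi_j)\,d\xi_j,
$$

where $z_i=\xi_i-\xi_{i-1}$. Finite range makes $L$ an entire function of $(K,h)$. With $K=C^{-1}$, the Gaussian density yields

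$$
\Gamma=(2\pi)^{-n}\det K\;e^{-|m|^2\tau^{\rm T}K\tau/2}\,L(K,K\tau),\qquad K\tau=\mathbf 1+K\ell.\tag{6}
$$

### 2) Separating Diffusion from Memory

The following elementary fact is in the spirit of Osgood's example of analytically independent functions [12].

**Lemma 1.** *Let $\Psi(s,u)$ be holomorphic near the origin of $\mathbb C^n\times\mathbb C^n$. Suppose that it vanishes at $s_i=1/\tau_i$, $u_i=\gamma^{\tau_i}$ for all sufficiently large integers $\tau_1,\dots,\tau_n$. Then it vanishes near the origin.*

*Proof.* Let $n=1$ and suppose $\Psi\not\equiv0$. Write $\Psi=u^k(\psi(s)+\mathcal O(u))$ with $\psi\not\equiv0$. For large $\tau$, the value $|\psi(1/\tau)|$ is at least a constant times a fixed power of $1/\tau$. It therefore dominates $\gamma^\tau$, a contradiction. For general $n$, apply this to one pair $(s_i,u_i)$ at a time on a polydisc. ∎

**Lemma 2.** *We have $|m|=|\tilde m|$ and $\gamma=\tilde\gamma$.*

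*Proof.* Take $n=1$ and $E_0=E_1=E_*$. With $s=1/\tau$, we have $\ell=2b(1-u)$, $K=s/(1-s\ell)$ and $\tau^2K=\tau+\ell+K\ell^2$. Hence

$$
\tau\,\Gamma(E_*,E_*;\tau)=e^{-|m|^2\tau/2}\,\Phi(1/\tau,\gamma^\tau),\tag{7}
$$

where

$$
\Phi(s,u)=\frac{e^{-|m|^2(\ell+K\ell^2)/2}}{2\pi(1-s\ell)}\,L(K,1+K\ell)
$$

is holomorphic near the origin and $\Phi(0,0)>0$. The exponential decay rate in (7) gives $|m|=|\tilde m|$.

It follows that $\Phi(s,0)-\tilde\Phi(s,0)$ is exponentially small in $\tau$ at $s=1/\tau$. Being holomorphic, it is identically zero.

Next, $\partial_u\Phi(s,0)\not\equiv0$. If $m\neq0$, this holds because $\partial_u\Phi(0,0)=b|m|^2\Phi(0,0)$. If $m=0$, it holds because $\partial_u\Phi(s,0)=-2b\Phi(0,0)s+\mathcal O(s^2)$. Consequently

$$
\gamma=\lim_{\tau\to\infty}\big|\Phi(1/\tau,\gamma^\tau)-\Phi(1/\tau,0)\big|^{1/\tau},
$$

and the right-hand side is the same in both models. ∎

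### 3) Isolating Two Linear Combinations of Positions

**Lemma 3.** *Let $\Lambda(K,h)$ be entire and vanish at $(C^{-1},C^{-1}\tau)$ for all positive integer vectors $\tau$.*

*(a) Then $\Lambda(0,\mathbf 1)=0$.*

*(b) Let $n=2r+1$ with $r\ge3$. Let $f,g\in\mathbb R^n$ be supported on $\mathcal I=\{2,\dots,r\}$ and $\mathcal J=\{r+2,\dots,2r\}$, respectively. For all real $\rho,\kappa_1,\kappa_2$ with $\kappa_1\kappa_2\neq1$, we have $\Lambda(K_*,\mathbf 1+h_*)=0$, where*

$$
K_*=\frac{\kappa_2ff^{\rm T}+\kappa_1gg^{\rm T}-fg^{\rm T}-gf^{\rm T}}{1-\kappa_1\kappa_2},\qquad
h_*=\frac{\rho\,(g-\kappa_2f)}{1-\kappa_1\kappa_2}.
$$

*Proof.* Put $S=\operatorname{diag}(s)$ and $K(s,u)=(\mathbf I+SH(u))^{-1}S$. This symmetric matrix equals $C^{-1}$ at $s_i=1/\tau_i$, $u_i=\gamma^{\tau_i}$. It is holomorphic on

$$
U=\{(s,u)\in\mathbb C^{2n}:\det(\mathbf I+SH(u))\ne0\}.
$$

The set $U$ contains the origin. It is connected, being the complement of the zero set of a nonzero polynomial. By (6), Lemma 1 and the identity theorem,

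$$
\Lambda\big(K(s,u),\,\mathbf 1+K(s,u)\ell(u)\big)=0\quad\text{on }U.\tag{8}
$$

Setting $s=0$ proves (a).

For (b), set $s_1=s_{r+1}=s_n=0$, and $s_i=1/d_i$ with real $d_i\neq0$ for $i\in\mathcal I\cup\mathcal J$. Rows and columns $1,r+1,n$ of $K$ then vanish. From now on, restrict all vectors and matrices to $\mathcal I\cup\mathcal J$. The remaining block of $K$ is $(D+H)^{-1}$, where $D=\operatorname{diag}(d_i)$, and $(s,u)\in U$ exactly when this inverse exists.

Put $\alpha=Df$ and $\beta=Dg$, and choose

$$
u_1=\rho\varepsilon,\qquad u_{r+1}=\frac1{b\varepsilon^2},\qquad u_n=0,
$$

$$
u_i=1-\varepsilon\alpha_i\ \ (i\in\mathcal I),\qquad u_j=1-\varepsilon\beta_j\ \ (j\in\mathcal J).
$$

As $\varepsilon\to0$, the entries of $H$ within $\mathcal I$ or within $\mathcal J$ tend to zero. For $i\in\mathcal I$ and $j\in\mathcal J$, the entry $H_{ij}$ contains the factor $u_{r+1}$ and tends to $\alpha_i\beta_j$. By (5), $\ell\to\rho\beta$. Thus $D+H\to C_0=D+\alpha\beta^{\rm T}+\beta\alpha^{\rm T}$.

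Suppose that $D$ satisfies

$$
f^{\rm T}Df=\kappa_1,\qquad g^{\rm T}Dg=\kappa_2.\tag{9}
$$

Since $f^{\rm T}Dg=0$, we have

$$
C_0f=\alpha+\kappa_1\beta,\qquad C_0g=\beta+\kappa_2\alpha,\qquad C_0D^{-1}=\mathbf I+\alpha g^{\rm T}+\beta f^{\rm T}.
$$

These identities give $C_0^{-1}=D^{-1}+K_*$ and $\rho\,C_0^{-1}\beta=h_*$. In particular, the chosen points lie in $U$ for small $\varepsilon\ne0$. Passing to the limit in (8) yields

$$
\Lambda(D^{-1}+K_*,\mathbf 1+h_*)=0,
$$

where $D^{-1}$ is padded with zeros.

Suppose that all entries of $f$ on $\mathcal I$ and of $g$ on $\mathcal J$ are nonzero. Each index set has at least two elements, and the $d_i$ may have either sign. We can therefore let every $|d_i|\to\infty$ while keeping (9). This proves (b) for such $f,g$, and continuity gives the general case. ∎

**Lemma 4.** *We have $\lambda=\tilde\lambda$ and $M_E=\tilde M_E$ for all $E\in\mathcal E$. Moreover, let $X_j\sim\mu_{E_j}$ be independent, with $E_j\in\mathcal E_+$, and for real $a_j$ put*

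$$
A=\sum_{j=1}^{r}a_jX_j,\qquad B=\sum_{j=r+1}^{2r}a_jX_j.
$$

*Then each of the vectors $(|A|^2,|B|^2,A\cdot B)$ and $(|B|^2,B\cdot m)$ has the same law in both models.*

*Proof.* By Lemma 2, the prefactor in (6) is common to both models. So Lemma 3 applies to $\Lambda=L-\tilde L$. We always take $E_0=E_n=E_*$.

Part (a) with $n=1$ shows that

$$
L_*=\lambda\iint e^{(\xi'-\xi)\cdot m}\phi_{E_*}(\xi)\phi_{E_*}(\xi')\,d\xi\,d\xi'>0
$$

is common. With $n=2$ it shows that $L_*M_E$ is common. Hence so are $M_E$ and $\lambda=\Gamma(E_*)/M_{E_*}$.

Adding terms with zero coefficients, we may assume $r\ge3$. Suppose first that the coefficients sum to zero in each of $A$ and $B$. Then

$$
A=\sum_{i\in\mathcal I}f_i(X_i-X_{i-1}),\qquad B=\sum_{j\in\mathcal J}g_j(X_j-X_{j-1})
$$

for suitable $f,g$. Since $\sum_iz_i=\xi_n-\xi_0$, the two end points factor out of $L(K_*,\mathbf 1+h_*)$. This value equals $L_*\prod_{j=1}^{2r}M_{E_j}$ times

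$$
\mathbb E\exp\frac{A\cdot B-\frac{\kappa_2}2|A|^2-\frac{\kappa_1}2|B|^2+\rho(B-\kappa_2A)\cdot m}{1-\kappa_1\kappa_2}.\tag{10}
$$

By part (b), the expectation (10) is common to both models.

Set $\rho=0$ and replace $f$ by $cf$. The coefficients of $A\cdot B$, $|B|^2$ and $|A|^2$ become

$$
\frac{(c,\,-\kappa_1/2,\,-c^2\kappa_2/2)}{1-\kappa_1\kappa_2}.
$$

This map of $(c,\kappa_1,\kappa_2)$ has a nonsingular Jacobian at $(1,0,0)$, so the coefficients fill an open set. The moment generating function of a bounded vector on an open set determines its law. This proves the claim for the first vector. Taking $f=0$ and $\kappa_2=0$ in (10) proves it for the second.

For general coefficients, subtract from $A$ the quantity $\sum_{j\le r}a_j$ times the average of $N$ new independent samples from $\mu_*$. Do the same for $B$ with its own coefficients. The resulting combinations have zero coefficient sums. They converge almost surely to $A$ and $B$ as $N\to\infty$, because $\mu_*$ has mean zero. ∎

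### 4) Recovering the Map from Its Projections

Let $e_\theta=(\cos\theta,\sin\theta)$, and let $\hat\mu_E$ be the characteristic function of $\mu_E$. Define the *view* in direction $\theta$ as

$$
V(\theta)=\big(\hat\mu_E(ae_\theta)\big)_{E\in\mathcal E_+,\ a\in\mathbb Q}.
$$

It encodes the projections of all $\mu_E$ on that direction. What remains is a problem of tomography with unknown view angles [13], in which Lemma 4 supplies the relative angles.

Each coordinate of $V$ is real-analytic on the circle. The values of $V$ lie in a countable product of closed unit discs. The conjugate of a coordinate is again a coordinate, so by the Stone–Weierstrass theorem, expectations of monomials determine laws on this compact space and on its square.

*Case $m=0$.* Fix $\omega$. The function

$$
(A,B)\mapsto\sum_\pm\int_0^{2\pi}e^{\mathrm i(A\cdot e_\theta+B\cdot e_{\theta\pm\omega})}\,d\theta
$$

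is invariant under simultaneous orthogonal transformations. It therefore depends only on $(|A|^2,|B|^2,A\cdot B)$. By Lemma 4 and independence,

$$
\sum_\pm\int_0^{2\pi}F(V(\theta))\,G(V(\theta\pm\omega))\,d\theta
$$

is common to both models for all monomials $F,G$. Thus $(V(\theta),V(\theta\pm\omega))$, with a uniform angle and a uniform sign, has the same law in both.

By continuity and compactness, the support of this law is the set of all such pairs. Hence for each $\omega$ there are an angle $\theta$ and a sign with

$$
V(0)=\tilde V(\theta),\qquad V(\omega)=\tilde V(\theta\pm\omega).\tag{11}
$$

If $\tilde V$ is constant, then $V=\tilde V$. Otherwise, analyticity leaves only finitely many $\theta$ on the circle that satisfy the first equation. One angle $\theta_0$ and one sign then serve infinitely many $\omega\in[0,2\pi)$. By analyticity, $V(\omega)=\tilde V(\theta_0\pm\omega)$ for all $\omega$.

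*Case $m\ne0$.* Rotate both models so that $m=\tilde m=|m|e_0$. The function $\sum_\pm e^{\mathrm iB\cdot e_{\pm\omega}}$ depends only on $(|B|^2,B\cdot m)$. By Lemma 4, $F(V(\omega))+F(V(-\omega))$ is common for every monomial $F$. Hence $V(\omega)\in\{\tilde V(\omega),\tilde V(-\omega)\}$. Again one sign serves infinitely many $\omega$, and therefore all $\omega$.

In both cases there is one orthogonal matrix $O$ with $Om=\tilde m$ that carries every $\mu_E$ to $\tilde\mu_E$. The masses agree, so $\tilde p(E|Ox)=p(E|x)$ for all $E\in\mathcal E$ and almost all $x$. By the choice of $\mathcal E$, the kernels agree on $\mathsf Y$, and hence also at $\varnothing$. Undoing the normalizations gives the required similarity. ∎

## Appendix B: Proof of Theorem 2

*(a)* Invariance of $dx\otimes\nu$ gives $\mathbb E\hat\Gamma_T=\Gamma$. Let $\chi_t$ indicate that a given user starts the pattern at slot $t$, so that $\chi_t\le\mathbf 1\{y_t\in E_0\}$. The variance formula for Poisson sums gives

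$$
\operatorname{Var}\hat\Gamma_T=\frac\lambda{T^2}\int\mathbb E_x\Big(\sum_{t=1}^T\chi_t\Big)^2dx\le\frac2T\Big(\Gamma(E_0)+\sum_{\tau=1}^T\Gamma(E_0,E_0;\tau)\Big).
$$

By (7) with $E_0$ in place of $E_*$, the summand is $\mathcal O(\tau^{-1}e^{-|m|^2\tau/2})$. This proves the variance bounds. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along $T=k^2$. Monotonicity of $N_T$ extends it to all $T$.

*(b)* We use three facts about irreducible Markov chains [14, Chs. 8, 9 and Thm. 17.3.2].

- If the expected number of visits to a small set from some starting point is infinite, the chain is recurrent.
- A recurrent chain is Harris recurrent on an absorbing set whose complement is null for the maximal irreducibility measure.
- For a Harris recurrent chain with invariant measure $\pi$, ratios of partial sums of $\pi$-integrable functions converge almost surely to the ratios of their integrals, if the denominator is nonzero.

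The chain $Z_t=(x_t,w_t)$ has a positive, jointly continuous two-step transition density. It is therefore Lebesgue-irreducible, and its unit ball is a small set. From $Z_0=0$, the vector $(x_t/\sqrt t,w_t)$ is centered Gaussian, and its covariance has a nonsingular limit. Thus $\mathbb P\{|Z_t|\le1\}\ge c/t$ for large $t$, and the chain is recurrent. Since $Z_2$ has a density, it lies in the absorbing Harris set almost surely, from every start. So $Z_t$ is Harris recurrent.

Consider the chain $W_t=(Z_{t+i},y_{t+i})_{0\le i\le k}$ of windows long enough to contain both patterns. Let $\mathcal W$ be a set of windows of positive invariant measure. For some $\eta>0$, the states $z$ with $\mathbb P\{W_0\in\mathcal W\,|\,Z_0=z\}\ge\eta$ have positive Lebesgue measure. They are visited infinitely often, so Lévy's zero–one law shows that $\mathcal W$ is too. Hence $W_t$ is Harris recurrent, and the third fact proves (b).

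Finally, suppose that two data laws are not mutually singular. Then some record satisfies the countably many limit statements of both models. For a crowd, their correlations therefore coincide. For a single user, the sets of $\mathcal E_+$ are exactly those reported infinitely often, so $\mathcal E_+$ is common and the correlations coincide after rescaling $\lambda$. In both cases Theorem 1 gives equivalence. ∎

## Appendix C: Proof of Theorem 3

Place the BS at the origin with antenna height $r_0>0$. Let $o_k=\frac R2e_{k\pi/4}$, $k\in\mathbb Z_8$. Take a smooth radial function $\psi\ge0$, not identically zero, supported in a small disc about the origin. Choose this disc so small that its eight translates by the $o_k$ are disjoint, lie within range, and have no line meeting three of them. This is possible because no three $o_k$ are collinear.

For $\mathcal S\subset\mathbb Z_8$, define a map that reports $\varnothing$ when $|x|>R$ and otherwise reports

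$$
y=\beta+\alpha\log_{10}\sqrt{|x|^2+r_0^2}+\sum_{k\in\mathcal S}\psi(x-o_k)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2),
$$

with fixed $\alpha,\beta,\sigma$. Compare the sets $\{0,1,3,4\}$ and $\{0,1,2,5\}$. An equivalence must preserve the coverage disc, so it is orthogonal and maps one set of vertices to the other. Only the second set contains three consecutive vertices. Hence the models are inequivalent.

Fix an event that involves finitely many slots of one user's record and requires at least one nonempty report. Let $P_{\mathcal S}(x,w)$ be its probability on the path $x_t=x+tw$. This path meets at most two bumps. Checking the cases of zero, one and two bumps shows that, for $|\mathcal S|=4$,

$$
P_{\mathcal S}=\sum_{\{i,j\}\subset\mathcal S}P_{\{i,j\}}-2\sum_{i\in\mathcal S}P_{\{i\}}+3P_\emptyset.
$$

Integrate against $\lambda\,dx\otimes\nu$. All the integrals are finite, and this measure is invariant under rotations and reflections. The integral of $P_{\{i\}}$ is therefore independent of $i$. That of $P_{\{i,j\}}$ depends only on the circular distance between $i$ and $j$.

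Both sets have the distance multiset $\{1,1,2,3,3,4\}$, so the integrals of $P_{\mathcal S}$ agree. The observed records form a Poisson process whose intensity is determined by these integrals. The two data laws are thus equal, for every amplitude of $\psi$. ∎

## Appendix D: Proof of Theorem 4

*Case 1.* The class $\Theta$ is compact and metrizable. Each $\Gamma_i$ is continuous on it by (6), since products of weakly convergent measures on a fixed disc converge weakly.

Every $\hat\Gamma_{i,T}$ is bounded by the estimate of $\Gamma(\mathsf Y)$, which converges almost surely. By Theorem 2 and dominated convergence, the objective in (4) at $\vartheta_0$ tends to zero. So does its minimum. Every limit point therefore has the same correlations as $\vartheta_0$, and Theorem 1 applies.

*Case 2.* We first show that the gradients of the $\Gamma_i$ at $\vartheta_0$ span $\mathbb R^k$. Let a dot denote the derivative in a direction for which all $\dot\Gamma_i=0$. Take $E_*=\mathsf Y$. Differentiate (7), divide by $\tau e^{-|m|^2\tau/2}$ and apply Lemma 1. Near the origin this gives

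$$
s\dot\Phi+\frac{\dot\gamma}{\gamma}\,u\,\partial_u\Phi-(m\cdot\dot m)\,\Phi=0,
$$

where $\dot\Phi$ is taken at fixed $(s,u)$. At the origin we obtain $m\cdot\dot m=0$, so $\dot m=0$ by the choice of axes. Setting $s=0$ then gives $\dot\gamma=0$, because $\partial_u\Phi(0,0)\neq0$.

By (6), the entire function $\dot L$ now satisfies the hypothesis of Lemma 3. As in Lemma 4, part (a) gives $\dot L_*=0$, $\dot M_E=0$ and $\dot\lambda=0$. Part (b), with $f=0$ and $\kappa_2=0$, shows that

$$
\mathbb E\exp\Big(-\frac{\kappa_1}2|B|^2+\rho B\cdot m\Big)
$$

has zero derivative for every combination $B$ with zero coefficient sum. The derivative of the law of $(|B|^2,B\cdot m)$ is a compactly supported signed measure with zero Laplace transform, so it vanishes. Therefore

$$
\sum_\pm\prod_j\hat\mu_{E_j}(a_je_{\pm\omega})\tag{12}
$$

has zero derivative whenever $\sum_ja_j=0$.

For general $a_j$ with sum $a$, append the factor $\hat\mu_*(-ae_{\pm\omega}/N)^N$ to each product. This factor tends to 1 as $N\to\infty$. Its derivative is $\mathcal O(1/N)$, because $\dot\mu_*$ has zero mass and zero first moment. Hence (12) has zero derivative for all $a_j$. So does $F(V(\omega))+F(V(-\omega))$, for every polynomial $F$ in the coordinates of $V$.

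By (R3) and analyticity, some coordinate $V_1$ satisfies $V_1(\omega)\neq V_1(-\omega)$ for all but finitely many $\omega$. Fix such an $\omega$. Choose a polynomial $P$ with value 1 at $V_1(\omega)$, value 0 at $V_1(-\omega)$, and zero derivative at both points, all evaluated at $\vartheta_0$. For any coordinate $V_2$, the choice $F=V_2P(V_1)$ gives $\dot V_2(\omega)=0$.

Thus $\dot\mu_E=0$ and $\dot\phi_E=0$ for all $E\in\mathcal E_+$. For a set of zero mass, $\dot\phi_E=0$ follows from $\phi_E\ge0$. By (R1), the direction is zero, which proves that the gradients span.

Finitely many correlations therefore give a lower Lipschitz bound in a neighborhood of $\vartheta_0$. By Theorem 1, (R2) and compactness, finitely many more separate the rest of $\Theta$ from $\vartheta_0$. So there are $i_0$ and $c_0$ such that, on $\Theta$,

$$
\|\vartheta-\vartheta_0\|^2\le c_0\sum_{i\le i_0}2^{-i}\big(\Gamma_i(\vartheta)-\Gamma_i(\vartheta_0)\big)^2.
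$$

For $T\ge i_0$, the triangle inequality and the minimality in (4) give

$$
\|\hat\vartheta_T-\vartheta_0\|^2\le4c_0\sum_{i\le T}2^{-i}\big(\hat\Gamma_{i,T}-\Gamma_i(\vartheta_0)\big)^2.
$$

There are only finitely many choices of $E_0$, so the variance bound in Theorem 2(a) is uniform in $i$. Taking expectations proves the claim. ∎
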